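# Tight proportional fairness bounds for monotone utility-lifetime tradeoff in wireless sensor networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A utility-lifetime tradeoff in a wireless sensor network (WSN) is *monotone* if asking for a longer lifetime never raises the rate of any sensor. We determine how much fairness this property costs in the flow control model of Chen et al., with fixed routes, link capacities and weighted logarithmic utilities. When no minimum rates are imposed, every network has a monotone rate schedule that is $\mathrm e/(\mathrm e-1)$-approximately proportionally fair for all lifetime targets at once. The constant cannot be improved, even on two-hop trees with one bottleneck link. Both statements hold for the exact lifetime and for its usual separable approximation. In the same setting, the worst-case utility loss per unit weight lies between $0.179$ and $0.459$. When minimum rates are imposed and the exact lifetime is used, the best fairness guarantee for $S$ sensors is $\Theta(\log S)$.

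*Keywords:* Wireless sensor network; Flow control; Network lifetime; Proportional fairness; Monotonicity; Lower bound

## 1. Introduction

Flow control decides how fast each source in a network may send. In a wireless sensor network (WSN), the same decision determines how long the batteries last. Chen, He, Sun, Thulasiraman and Shen [1] treat link congestion and energy consumption in one optimization problem, in which a weight $\gamma$ moves the network between long lifetime and high utility. They use logarithmic utilities in their experiments to obtain proportional fairness, and they observe that every sensor's rate rises with $\gamma$.

This monotone behavior is useful. If a mission is extended, each sensor only has to thin out its stream, for instance by dropping video layers. Moreover, no link is overloaded when the sensors learn the new target at different times, because every mixture of old and new rates is dominated by a feasible rate vector. However, optimal rates do not behave this way in general. When more energy may be spent, sensors with small batteries begin to compete for the links, and the optimal rates of other sensors fall.

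In this paper, we ask how close to proportional fairness *any* monotone tradeoff can be. A rate vector is $r$-proportionally fair if no feasible alternative multiplies the rates by more than $r$ on weighted average. For $S$ sensors with fixed routes and weighted logarithmic utilities, we prove the following.

1. Without minimum rates, every network has a monotone schedule with $r\le \mathrm e/(\mathrm e-1)\approx1.582$ at every lifetime target (Theorem 1).
2. There are two-hop trees without minimum rates on which every monotone schedule has $r\ge \mathrm e/(\mathrm e-1)-2/S$ at some target. They have equal weights, identical radios and geometrically decreasing batteries (Theorem 2).
3. With minimum rates and the exact lifetime, the best guarantee is $\Theta(\log S)$ (Theorem 3).

The first two results hold for the exact lifetime and for the approximation in [1] with any exponent $\beta\ge2$. They also bound the worst-case utility loss per unit weight between $\mathrm e^{1-\mathrm e}$ and $\ln(\mathrm e/(\mathrm e-1))$. We do not determine this second constant exactly.

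The main difficulty is to show that no network is worse than a single bottleneck link. We reserve bandwidth once, favoring the sensors that will need it first, and then share each increment of energy among the sensors that have not reached their reservations. A scalar inequality (Lemma 2) shows that the required priorities can always be afforded.

Section 2 reviews related work, and Section 3 states the problem. Section 4 constructs the schedule, and Section 5 analyzes it. Section 6 gives the lower bounds and treats minimum rates. Section 7 concludes.

## 2. Related work

Proportional fairness was introduced by Kelly [2], and price-based algorithms for utility maximization were developed by Low and Lapsley [3]. In [4], Zhu et al. trade rates against a separable approximation of the lifetime. In [5], Nama et al. study a cross-layer version of the tradeoff. In [1], Chen et al. include link capacities and propose the distributed algorithm DAULT. These works optimize one operating point at a time and impose no relation between the rates at different points.

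In economics, the property we require is called resource monotonicity. Kalai and Smorodinsky [6] point out that the Nash bargaining solution, which is the proportionally fair point, can make a player worse off when the feasible set grows. In [7], Segal-Halevi and Sziklai show that it is resource monotone in cake cutting with additive values. However, as Bogomolnaia et al. [8] stress, such positive results do not extend to general preferences. They do not cover a flow, which needs all the resources on its route together.

Approximation by growing solutions is the subject of incremental optimization. In [9], Hartline and Sharp consider flows under growing capacities. In [10], Bernstein et al. give constant ratios for a class of subadditive objectives under a growing cardinality bound. These results concern a total value and give no fairness guarantee. In [11], Banerjee et al. use the same fairness ratio as we do and obtain logarithmic bounds for online allocation of public goods. Their loss comes from ignorance of the future, whereas we know all data in advance. Kash et al. [12] and Friedman et al. [13] study fair division among arriving agents. Our tree network imitates such arrivals, and the harmonic sum in its analysis is familiar from [13] and from online matching [14].

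Our filling step is known. It is the proportional fairness scheduler of Im et al. [15], with the energy budget as time and the reservations as job sizes. What is new is the choice of reservations and its analysis. We know of no earlier approximation bound for monotone utility-lifetime schedules. The standard optimality condition gives a ratio of 2, as shown in Section 3.3.

## 3. Problem statement

We write $S$ for the set of sensors and for its size. Inequalities, minima and maxima of vectors are taken componentwise, and $[a]^+=\max\{a,0\}$. A *region* is a compact convex subset of the nonnegative orthant that contains a strictly positive vector and is closed under decreasing coordinates toward zero. Table 1 lists the main symbols.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $w_s$ | Utility weight of sensor $s$, with $\sum_s w_s=1$ |
| $C$, $E$ | Capacity region and unit energy region |
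| $\tau$ | Energy budget (reciprocal of the lifetime target) |
| $P(\tau)$ | Feasible rates at budget $\tau$ |
| $\phi(\boldsymbol x;Q)$ | Fairness ratio of $\boldsymbol x$ against the set $Q$ |
| $b_s$, $\sigma_s$, $g_s$ | Reservation, stopping budget and priority of sensor $s$ |
| $r^*$, $\kappa$ | $r^*=\mathrm e/(\mathrm e-1)$ and $\kappa=r^*-1=1/(\mathrm e-1)$ |

### 3.1. Flow control model

Sensor $s$ sends at rate $x_s$ along a fixed path to a sink. Its rate limits satisfy $0\le \underline m_s<\overline m_s<\infty$. Link $l$ has capacity $c_l$ and is used by the sensors in $S(l)$. As in [1], we assume $\sum_{s\in S(l)}\underline m_s<c_l$. The set

$$C=\Big\{\boldsymbol 0\le\boldsymbol x\le\overline{\boldsymbol m}:\ \sum_{s\in S(l)}x_s\le c_l\ \text{ for all } l\Big\}$$

is a region. The utility is $U(\boldsymbol x)=\sum_s w_s\ln x_s$, where the weights are positive and sum to one.

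We will often use the following fact [2]. Let $Q$ be a region, and let $v_s>0$ for $s$ in a nonempty set $A$. Among the vectors of $Q$ supported on $A$, a unique $\boldsymbol d$ maximizes $\prod_{s\in A}d_s^{v_s}$. We call it the *fair point* of $Q$ for these weights. It is positive on $A$, and by uniqueness and compactness it is continuous in the weights. Its first-order optimality condition is

$$\sum_{s\in A}v_s\frac{y_s}{d_s}\le\sum_{s\in A}v_s\qquad\text{for all }\boldsymbol y\in Q. \tag{1}$$

### 3.2. Lifetime model

Receiving one bit costs a constant energy $p^r$. Sending it over a link of length $d$ costs $p^t=\rho_1+\rho_2d^n$, where $\rho_1,\rho_2,n$ are positive constants. Let $z_s(\boldsymbol x)$ be the power used by sensor $s$ divided by its initial energy $e_s$. This is a linear function with nonnegative coefficients, and the coefficient of $x_s$ is positive.

The exact network lifetime is $1/\|\boldsymbol z(\boldsymbol x)\|_\infty$. The separable approximation in [1] penalizes $\sum_s z_s^{\beta-1}$ instead. To cover both, fix $\beta\in[2,\infty]$ and define the region

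$$E=\{\boldsymbol x\ge\boldsymbol 0:\ \|\boldsymbol z(\boldsymbol x)\|_{\beta-1}\le1\}.$$

The case $\beta=\infty$ is the exact lifetime.

### 3.3. Monotone tradeoff model

For a budget $\tau>\tau_{\min}=\|\boldsymbol z(\underline{\boldsymbol m})\|_{\beta-1}$, the feasible rates are

$$P(\tau)=\{\boldsymbol x\in C\cap\tau E:\ \boldsymbol x\ge\underline{\boldsymbol m}\}.$$

If $\boldsymbol x$ solves the weighted problem of [1] with logarithmic utilities and $\gamma\in(0,1)$, then it maximizes $U$ among the feasible rates with budget $\|\boldsymbol z(\boldsymbol x)\|_{\beta-1}$. Thus $\tau$ plays the role of $\gamma$.

A *monotone schedule* assigns to each $\tau>\tau_{\min}$ a positive vector $\boldsymbol x(\tau)\in P(\tau)$, with every coordinate nondecreasing in $\tau$. Following [2,11], define

$$\phi(\boldsymbol x;Q)=\max_{\boldsymbol y\in Q}\sum_s w_s\frac{y_s}{x_s}.$$

For $\boldsymbol x\in Q$ this is at least 1, with equality exactly when $\boldsymbol x$ is proportionally fair. The *fairness ratio* and the *utility loss* of a schedule are

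$$r=\sup_\tau\phi(\boldsymbol x(\tau);P(\tau)),\qquad \Lambda=\sup_\tau\Big(\max_{\boldsymbol y\in P(\tau)}U(\boldsymbol y)-U(\boldsymbol x(\tau))\Big).$$

Jensen's inequality gives $\Lambda\le\ln r$. The ratio also protects groups of sensors. No feasible vector can multiply all rates in a group of total weight $\mu$ by more than $r/\mu$.

When $\underline{\boldsymbol m}=\boldsymbol 0$, there is a simple baseline. Let $\boldsymbol b$ and $\boldsymbol d$ be the fair points of $C$ and $E$ for the weights $\boldsymbol w$, and set

$$\boldsymbol x(\tau)=\min\{\boldsymbol b,\tau\boldsymbol d\}. \tag{2}$$

Since $1/x_s(\tau)\le1/b_s+1/(\tau d_s)$, Eq. (1) gives $r\le2$. Without the constraint $\boldsymbol x\in C$, the schedule $\tau\boldsymbol d$ would have $r=1$. Any loss therefore comes from combining capacity and energy constraints.

## 4. Reserve-and-fill algorithm

In this section $\underline{\boldsymbol m}=\boldsymbol 0$. A sensor that reaches its reservation at a small budget is held back while its links may still be nearly idle. It should therefore have a higher priority when bandwidth is reserved. The reserve-and-fill algorithm for utility-lifetime tradeoff (RFULT) makes this precise.

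### 4.1. Algorithm RFULT

The input is a vector of priorities $\boldsymbol g\in[1/r^*,1/\kappa]^S$.

**(A) Bandwidth reservation.** Let $\boldsymbol b$ be the fair point of $C$ for the weights $w_sg_s$.

**(B) Energy filling.** For nonempty $A\subseteq S$, let $\boldsymbol d^A$ be the fair point of $E$ for the weights $(w_s)_{s\in A}$. Put $\boldsymbol d^\emptyset=\boldsymbol 0$.

1. Start from $\boldsymbol x(0)=\boldsymbol 0$ with all sensors active.
2. While the active set is $A$, increase $\boldsymbol x(\tau)$ with derivative $\boldsymbol d^A$.
3. When $x_s$ reaches $b_s$, make $s$ inactive and record the current budget as $\sigma_s$.

**(C) Priority evaluation.** Define

$$D(\tau)=\kappa+\sum_jw_j\Big[1-\frac{\sigma_j}{\tau}\Big]^+,\qquad \hat g_s=\max_{\sigma_s\le t\le\infty}\frac{1-(\sigma_s/t)^2}{D(t)}, \tag{3}$$

where $1/\infty=0$. We call $\boldsymbol g$ *consistent* if $\hat{\boldsymbol g}=\boldsymbol g$.

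Three remarks are in order.

- Step (B) always produces a monotone schedule. We have $\boldsymbol x(\tau)\le\boldsymbol b\in C$, and $\boldsymbol x(\tau)/\tau$ is an average of points of $E$.
- Each $x_s(\cdot)$ is piecewise linear with at most $S$ breakpoints. A sensor that stores it can respond to a new target without exchanging prices.
- We obtain consistent priorities from a fixed point theorem, and do not claim that iterating (A)–(C) converges. For a finite list of budgets, the best monotone schedule can be found by convex programming, since $\phi$ is convex in $\boldsymbol x$. Theorem 1 bounds the value of that program.

## 5. Fairness performance of the algorithm

The analysis uses only two assumptions.

- A1: There are no minimum rates, so that $P(\tau)=C\cap\tau E$.
- A2: The sets $C$ and $E$ are regions.

Every network of Section 3 satisfies A2, for every $\beta\in[2,\infty]$.

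**Lemma 1.** *Under A1 and A2, consistent priorities exist.*

**Proof.** We have $\kappa\le D\le r^*$ and $D(\infty)=r^*$. Hence $\boldsymbol g\mapsto\hat{\boldsymbol g}$ maps the cube $[1/r^*,1/\kappa]^S$ into itself. By Brouwer's theorem, it suffices to prove continuity.

The map $\boldsymbol g\mapsto\boldsymbol b$ is continuous by Section 3.1. The map $\boldsymbol\sigma\mapsto\hat{\boldsymbol g}$ is continuous on positive vectors, because

$$\hat g_s=\max_{0\le a\le1}\frac{1-a^2}{\kappa+\sum_jw_j[1-a\sigma_j/\sigma_s]^+}.$$

It remains to consider $\boldsymbol b\mapsto\boldsymbol\sigma$. Put $\sigma_0=0$. Numbers $0\le\sigma_1\le\dots\le\sigma_S$ are the stopping budgets for $\boldsymbol b>\boldsymbol 0$ if and only if

$$b_s=\sum_{i=1}^s(\sigma_i-\sigma_{i-1})\,d_s^{\{i,\dots,S\}}\qquad\text{for all }s. \tag{4}$$

Ties only contribute zero terms to this sum.

Let $\boldsymbol b^{(k)}\to\boldsymbol b>\boldsymbol 0$. The corresponding vectors $\boldsymbol\sigma^{(k)}$ are bounded, since the finitely many slopes $d_s^A$, $s\in A$, are positive. Any limit point is the limit of a subsequence along which the order of the coordinates is fixed. After relabeling the sensors, Eq. (4) passes to this limit. So the only limit point is the vector of stopping budgets for $\boldsymbol b$. □

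The next lemma is the source of the constant $\mathrm e/(\mathrm e-1)$.

**Lemma 2.** *For any positive $\sigma_1,\dots,\sigma_S$, the numbers in Eq. (3) satisfy $\sum_sw_s\hat g_s\le1$.*

**Proof.** Label the sensors so that $\sigma_1\le\dots\le\sigma_S$. Choose a maximizer $t_i$ in Eq. (3) for each $i$, using the same one for equal values of $\sigma_i$.

We first show that $t_1\le\dots\le t_S$. The function $H(t)=1/(t^2D(t))$ is strictly decreasing on $(0,\infty]$. The point $t_i$ maximizes $1/D(t)-\sigma_i^2H(t)$ over all of $(0,\infty]$, because this expression is negative for $t<\sigma_i$. Comparing $t_i$ and $t_j$ in both maximizations and adding gives

$$(\sigma_j^2-\sigma_i^2)\big(H(t_i)-H(t_j)\big)\ge0.$$

Thus $\sigma_i<\sigma_j$ implies $t_i\le t_j$.

Now put

$$a_i=\frac{\sigma_i}{t_i},\qquad D_i=D(t_i),\qquad u_i=\kappa+\sum_{j<i}w_j+\frac{w_i}2,\qquad W_i=\frac1{u_iD_i}.$$

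The sequence $W_i$ is nonincreasing. The $u_i$ are the midpoints of consecutive intervals of lengths $w_i$ that partition $[\kappa,\kappa+1]$. By convexity of $1/u$,

$$\sum_i\frac{w_i}{u_i}\le\int_\kappa^{\kappa+1}\frac{du}u=1. \tag{5}$$

We compare $\hat g_i=(1-a_i^2)/D_i$ with $1/u_i$ through the identities

$$\hat g_i-\frac1{u_i}=W_i\,(u_i-D_i-u_ia_i^2), \tag{6}$$

$$u_i-D_i=\sum_{j<i}w_j\frac{\sigma_j}{t_i}+w_i\Big(a_i-\frac12\Big)-\sum_{j>i}w_j\Big[1-\frac{\sigma_j}{t_i}\Big]^+.$$

Multiplying the second identity by $w_iW_i$ and summing yields

$$\sum_iw_iW_i(u_i-D_i)=\sum_iw_i^2W_i\Big(a_i-\frac12\Big)+\sum_{i<j}w_iw_j\Big(W_j\frac{\sigma_i}{t_j}-W_i\Big[1-\frac{\sigma_j}{t_i}\Big]^+\Big). \tag{7}$$

For $i<j$ we have $0\le\sigma_i/t_j\le1$, and hence

$$\frac{\sigma_i}{t_j}-a_ia_j=\frac{\sigma_i}{t_j}\Big(1-\frac{\sigma_j}{t_i}\Big)\le\Big[1-\frac{\sigma_j}{t_i}\Big]^+.$$

Since $W_j\le W_i$, the last parenthesis in Eq. (7) is at most

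$$W_ja_ia_j\le\tfrac12(W_ia_i^2+W_ja_j^2).$$

Also $a_i-\frac12\le\frac12a_i^2$. As the weights sum to one, Eq. (7) is therefore at most $\frac12\sum_iw_iW_ia_i^2$. Eq. (6) now gives

$$\sum_iw_i\Big(\hat g_i-\frac1{u_i}\Big)\le\sum_iw_iW_ia_i^2\Big(\frac12-u_i\Big)\le0,$$

because $u_i>\kappa>\frac12$. Together with Eq. (5), this proves the lemma. □

**Lemma 3.** *Under A1 and A2, fix $\tau>0$ and let $\alpha_s=\min\{1,\sigma_s/\tau\}$. The schedule of Step (B) satisfies*

$$\sum_sw_s\alpha_s^2\frac{y_s}{x_s(\tau)}\le r^*-D(\tau)\qquad\text{for all }\boldsymbol y\in\tau E.$$

**Proof.** Let $A(u)$ be the active set at budget $u$. Then $x_s(\tau)=\int_0^{\alpha_s\tau}d_s^{A(u)}du$. The Cauchy–Schwarz inequality gives

$$\frac{(\alpha_s\tau)^2}{x_s(\tau)}\le\int_0^{\alpha_s\tau}\frac{du}{d_s^{A(u)}}.$$

Multiply by $w_sy_s/\tau^2$, sum over $s$, and apply Eq. (1) to $\boldsymbol y/\tau\in E$. We obtain

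$$\sum_sw_s\alpha_s^2\frac{y_s}{x_s(\tau)}\le\frac1\tau\int_0^\tau\sum_{s\in A(u)}w_s\frac{y_s/\tau}{d_s^{A(u)}}\,du\le\frac1\tau\int_0^\tau\sum_{s\in A(u)}w_s\,du=\sum_sw_s\alpha_s.$$

The last sum equals $r^*-D(\tau)$ by Eq. (3). □

**Theorem 1.** *Under A1 and A2, there is a monotone schedule with fairness ratio at most $\mathrm e/(\mathrm e-1)$, and hence with utility loss at most $\ln(\mathrm e/(\mathrm e-1))<0.459$. Algorithm RFULT produces such a schedule from any consistent priorities.*

**Proof.** Take consistent priorities $\boldsymbol g$, which exist by Lemma 1. Fix $\tau$ and $\boldsymbol y\in C\cap\tau E$. If $\alpha_s<1$, then $x_s(\tau)=b_s$, and Eq. (3) gives $1-\alpha_s^2\le g_sD(\tau)$. Using Eq. (1) for $\boldsymbol b$ and then Lemma 2,

$$\sum_sw_s(1-\alpha_s^2)\frac{y_s}{x_s(\tau)}\le D(\tau)\sum_sw_sg_s\frac{y_s}{b_s}\le D(\tau)\sum_sw_sg_s\le D(\tau).$$

Adding the inequality of Lemma 3 gives $\sum_sw_sy_s/x_s(\tau)\le r^*$. □

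## 6. Worst-case results

The lower bounds in this section apply to all monotone schedules, however they are computed.

### 6.1. Networks without minimum rates

Let $S\ge2$. Sensor 1 is a gateway with a link to the sink, and sensors $2,\dots,S$ send through it. All links have the same length and capacity 1. We set $w_s=1/S$, $\underline m_s=0$ and $\overline m_s=1$, and choose the energy unit so that $p^t=1$. Define

$$\delta=\frac1{2S},\qquad M=\Big(\frac{S+p^r}{\delta}\Big)^2,\qquad e_s=M^{-s},\qquad \tau_k=M^{k+1/2}\quad(1\le k\le S).$$

Call this network $N_S$. Its capacity region is $\{\boldsymbol x\ge\boldsymbol 0:\sum_sx_s\le1\}$. At budget $\tau_k$, only the first $k$ sensors have enough energy to compete for the gateway link.

**Lemma 4.** *In $N_S$, let $\beta\in[2,\infty]$ and $\boldsymbol x\in P(\tau_k)$. If $q_1,\dots,q_k\ge0$ sum to one, then*

$$\boldsymbol y=(1-\delta)(q_1,\dots,q_k,x_{k+1},\dots,x_S)\in P(\tau_k).$$

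**Proof.** For $s>k$ we have $M^sx_s=z_s(\boldsymbol x)\le\tau_k$, so $x_s\le M^{-1/2}\le\delta/S$. Hence $\sum_sy_s\le(1-\delta)(1+\delta)\le1$.

The coordinates $s>k$ of $\boldsymbol z(\boldsymbol y)$ are $1-\delta$ times those of $\boldsymbol z(\boldsymbol x)$, so their norm is at most $(1-\delta)\tau_k$. The other coordinates sum to at most

$$(1+p^r)M+M^k\le(2+p^r)M^{-1/2}\tau_k\le\delta\tau_k.$$

The triangle inequality gives $\boldsymbol y\in\tau_kE$. □

**Theorem 2.** *For every $\beta\in[2,\infty]$, every monotone schedule on $N_S$ satisfies*

$$r\ge\frac{\mathrm e}{\mathrm e-1}-\frac2S,\qquad\qquad\Lambda\ge\mathrm e^{1-\mathrm e}-o(1)\quad\text{as }S\to\infty.$$

**Proof.** Let $\boldsymbol b=\boldsymbol x(\tau_S)$. Then $\sum_sb_s\le1$, and $\boldsymbol x(\tau_k)\le\boldsymbol b$ for every $k$.

*Fairness ratio.* Put $r'=r/(1-\delta)$. Lemma 4 with $q_k=1$ gives

$$Sr'\ge\frac1{x_k(\tau_k)}+S-k\ge\frac1{b_k}+S-k. \tag{8}$$

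Therefore

$$1\ge\sum_{k=1}^Sb_k\ge\sum_{k=1}^S\frac1{S(r'-1)+k}\ge\ln\frac{r'+1/S}{r'-1+1/S}.$$

It follows that $r'+1/S\ge r^*$, and so $r\ge(1-\delta)(r^*-1/S)\ge r^*-2/S$.

*Utility loss.* Put $\Lambda'=\Lambda-\ln(1-\delta)$. Lemma 4 with $q_1=\dots=q_k=1/k$ gives

$$\sum_{s\le k}\ln b_s\ge-k\ln k-S\Lambda'. \tag{9}$$

Let $t=\mathrm e^{1-\mathrm e}$ and $v_s=\min\{1/t,S/s\}$ for $s\le S$. Put $v_{S+1}=0$ and $V=\sum_sv_s$. Multiply Eq. (9) by $v_k-v_{k+1}\ge0$ and sum over $k$. Since $s\ln s-(s-1)\ln(s-1)\le\ln(\mathrm es)$, we obtain

$$\sum_sv_s\ln b_s\ge-\sum_sv_s\ln(\mathrm es)-Sv_1\Lambda'.$$

Because $\sum_sb_s\le1$, the left side is at most $\sum_sv_s\ln(v_s/V)$. Hence

$$v_1\Lambda'\ge\frac1S\sum_sv_s\ln\frac V{\mathrm e\,s\,v_s}=\frac VS\ln\frac V{\mathrm eS}+\frac1{tS}\sum_{s\le tS}\ln\frac{tS}s.$$

As $S\to\infty$, we have $V/S\to1+\ln(1/t)=\mathrm e$, so the first term tends to 0. The second tends to $\int_0^1\ln(1/u)\,du=1$. Since $v_1=1/t$ for large $S$ and $\delta\to0$, we get $\Lambda\ge t-o(1)$. □

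Thus the constant $\mathrm e/(\mathrm e-1)$ in Theorem 1 is optimal. On $N_S$, the baseline (2) reserves $b_1=1/S$, so its ratio tends to 2 by Eq. (8).

The same network shows how far the exact optimum is from monotone. The first inequality in Eq. (8) does not use monotonicity. With $r=1$ and $k=1$, it shows that the optimal rate of the gateway at $\tau_1$ is at least $1/2$. For large budgets that rate is $1/S$.

### 6.2. Networks with minimum rates

With minimum rates, the batteries have different amounts of spare energy, and the energy constraints no longer scale together. We first consider arbitrary nested regions. The proof uses the block structure familiar from isotonic regression [16].

**Lemma 5.** *For any regions $Q_1\subseteq\dots\subseteq Q_K$, there are positive vectors $\boldsymbol x^1\le\dots\le\boldsymbol x^K$ with $\boldsymbol x^k\in Q_k$ and $\phi(\boldsymbol x^k;Q_k)\le R$ for all $k$, where $R=8(1+\ln K)$.*

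**Proof.** Let $Q_k^\circ=\{\boldsymbol p\ge\boldsymbol 0:\boldsymbol p^T\boldsymbol y\le1\text{ for all }\boldsymbol y\in Q_k\}$. This is a region, and a nonnegative $\boldsymbol x$ lies in $Q_k$ exactly when $\boldsymbol p^T\boldsymbol x\le1$ for all $\boldsymbol p\in Q_k^\circ$. On positive nondecreasing chains, define

$$F(\boldsymbol x^1,\dots,\boldsymbol x^K)=\max_k\max\Big\{\max_{\boldsymbol p\in Q_k^\circ}\boldsymbol p^T\boldsymbol x^k,\ \phi(\boldsymbol x^k;Q_k)\Big\}.$$

The sublevel sets of $F$ are compact, so its minimum is attained. It suffices to show $\min F\le\sqrt R$, since we can then divide a minimizing chain by $\sqrt R$.

The function $F$ is the maximum of

$$\sum_s\sum_k\Big(\lambda_kp_s^k\,x_s^k+\frac{\nu_kw_sy_s^k}{x_s^k}\Big) \tag{10}$$

over $\boldsymbol p^k\in Q_k^\circ$, $\boldsymbol y^k\in Q_k$ and $\lambda_k,\nu_k\ge0$ with $\sum_k(\lambda_k+\nu_k)=1$. Expression (10) is continuous and convex in the chain. It is linear in $(\lambda_k\boldsymbol p^k,\nu_k\boldsymbol y^k)_k$, which ranges over a compact convex set. Under these conditions the minimax theorem [17] allows us to exchange the infimum and the maximum.

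We may thus fix the multipliers and bound the infimum of (10) over chains. We may also assume that all multipliers are strictly positive. Indeed, mixing in an $\varepsilon$ fraction of a positive choice leaves (10) at least $1-\varepsilon$ times as large. Put $\mu_k=\lambda_k+\nu_k$ and $\mu_{jk}=\mu_j+\dots+\mu_k$.

The minimization separates over sensors. Fix $s$, and write $A_k=\lambda_kp_s^k$ and $B_k=\nu_kw_sy_s^k$. Take a positive nondecreasing sequence that minimizes $\sum_k(A_kx_k+B_k/x_k)$. Let $I$ be a maximal interval on which it has a constant value $\eta$.

The value on any initial part $J$ of $I$ can be lowered slightly, and the value on all of $I$ can be moved both ways. Optimality therefore gives $\sum_{j\in J}B_j/\eta\ge\sum_{j\in J}A_j\eta$, with equality for $J=I$. Let $Z$ be the common value for $J=I$. The cost of the block is $2Z$, and

$$\sum_{j\le k;\ j,k\in I}B_jA_k\ge\sum_{j\le k;\ j,k\in I}(A_j\eta)(A_k\eta)\ge\frac{Z^2}2.$$

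Consequently,

$$2Z\le\sqrt8\,\Big(\sum_{k\in I}\mu_k\Big)^{1/2}\Big(\sum_{j\le k;\ j,k\in I}\frac{B_jA_k}{\mu_{jk}}\Big)^{1/2}.$$

Apply Cauchy–Schwarz over the blocks, using $\sum_k\mu_k=1$, and then over the sensors, using $\sum_sw_s=1$. The minimum of (10) is at most

$$\sqrt8\,\Big(\sum_{j\le k}\frac{\nu_j\lambda_k\,(\boldsymbol p^k)^T\boldsymbol y^j}{\mu_{jk}}\Big)^{1/2}.$$

Nesting gives $(\boldsymbol p^k)^T\boldsymbol y^j\le1$ for $j\le k$. The sum under the root is therefore at most

$$\sum_k\mu_k\sum_{j\le k}\frac{\mu_j}{\mu_{jk}}\le\sum_k\mu_k\Big(1+\ln\frac1{\mu_k}\Big)\le1+\ln K.\qquad\square$$

**Theorem 3.** *Let $\beta=\infty$, and allow minimum rates as in Section 3.1.*

*(a) Every network with $S$ sensors has a monotone schedule with $r\le41+32\ln S$.*

*(b) For every $S\ge64$, there is a network with $S$ equally weighted sensors and one sink on which every monotone schedule has $r\ge\lfloor\log_4S\rfloor/24$.*

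**Proof.** (a) Write $\boldsymbol x=\underline{\boldsymbol m}+\boldsymbol x'$, $h=\tau-\tau_{\min}$ and $\theta_s=\tau_{\min}-z_s(\underline{\boldsymbol m})\ge0$. The set $C'=\{\boldsymbol x'\ge\boldsymbol 0:\underline{\boldsymbol m}+\boldsymbol x'\in C\}$ is a region. The feasible excess rates are

$$P'(h)=\{\boldsymbol x'\in C':\ z_s(\boldsymbol x')\le h+\theta_s\text{ for all }s\}.$$

Let $Q(h)$ be the same set with $\max\{h,\theta_s\}$ in place of $h+\theta_s$. Then $Q(h)\subseteq P'(h)\subseteq2Q(h)$.

Let $h_1<\dots<h_K$ be the distinct positive values of $\theta_s$, so that $K\le S$. Put $h_0=0$ and $h_{K+1}=\infty$. On each interval $[h_k,h_{k+1})$, every constraint of $Q(h)$ either stays fixed or scales with $h$. Apply the baseline (2) to these two groups of constraints, taking $d_s=\infty$ for coordinates that appear in no scaling constraint. On that interval we obtain a nondecreasing $\boldsymbol q^k(h)\in Q(h)$ with $\phi(\boldsymbol q^k(h);Q(h))\le2$.

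If $K\ge1$, Lemma 5 gives a chain $\boldsymbol x^k\in Q(h_k)$ with ratios at most $R=8(1+\ln S)$. Put $\boldsymbol x^0=\boldsymbol 0$ and $\boldsymbol x^{K+1}=(\infty,\dots,\infty)$, and set

$$\boldsymbol x'(h)=\tfrac12\max\big\{\boldsymbol x^k,\ \min\{\boldsymbol q^k(h),\boldsymbol x^{k+1}\}\big\},\qquad h_k\le h<h_{k+1},\ h>0.$$

This vector is nondecreasing on each interval and lies between $\boldsymbol x^k/2$ and $\boldsymbol x^{k+1}/2$. It is therefore nondecreasing throughout. It is feasible because it is at most $(\boldsymbol x^k+\boldsymbol q^k(h))/2\in Q(h)$.

Since $1/x_s'\le2/q_s^k+2/x_s^{k+1}$, the ratio of $\boldsymbol x'(h)$ is at most $2(2+R)$ against $Q(h)$, and at most $4(2+R)$ against $P'(h)$. Finally,

$$\frac{\underline m_s+y_s'}{\underline m_s+x_s'}\le1+\frac{y_s'}{x_s'}, \tag{11}$$

so $r\le9+4R=41+32\ln S$.

(b) Let $L=\lfloor\log_4S\rfloor\ge3$. Write each $k\in\{0,\dots,2^L-1\}$ in binary as $k_1\dots k_L$, with the most significant digit first. Let $\pi_i(k)$ be the integer formed by the first $i-1$ digits, with $\pi_1(k)=0$, and put $H_i(k)=L^{\pi_i(k)}$. On $\mathbb R^L$, define linear forms $f_k$ and test vectors $\boldsymbol y^j$ by

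$$f_k(\boldsymbol X)=\sum_{i:\,k_i=1}\frac{X_i}{H_i(k)},\qquad y_i^j=(1-j_i)H_i(j).$$

We have

$$f_k(\boldsymbol y^j)\le2\qquad\text{for }k\ge j. \tag{12}$$

Indeed, digits on which $j$ and $k$ agree contribute nothing. The first digit on which they differ contributes 1, and each later digit contributes at most $1/L$. Choose $M\ge3$ at least as large as every $f_k(\boldsymbol y^j)$, and put $\varepsilon_k=M^{k-2^L}$.

*The network.* There are $L$ groups of $\lceil S/(2L)\rceil$ source sensors, and $X_i$ denotes the total rate of group $i$. For each $k\ne0$ there is a gate sensor $G_k$, together with one auxiliary relay for each $i$ with $k_i=1$. These sensors number at most $S/2+L+2^L+L2^{L-1}\le S$, and we add further sensors to reach $S$.

The flows of group $i$ visit the gates $G_k$ with $k_i=1$ in order and then reach the sink. They leave each gate through its $i$th auxiliary relay. All sensors outside the groups send their own data directly to the sink.

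Give $G_k$ a large battery $e_{G_k}$. Place its $i$th auxiliary relay at the distance for which $p^r+p^t=e_{G_k}\varepsilon_k/H_i(k)$. Choose the minimum rate of $G_k$ so that its own flow at that rate contributes $1-2\varepsilon_k$ to $z_{G_k}$. Then

$$z_{G_k}\ge1-2\varepsilon_k+\varepsilon_kf_k(\boldsymbol X), \tag{13}$$

with equality when the gate sends at its minimum rate. All other minimum rates are zero, so $\tau_{\min}<1$.

Turn each $\boldsymbol y^j$ into a rate vector by dividing $y_i^j$ equally within group $i$ and giving all other sensors their minimum rates. Choose the capacities, the maximum rates and the remaining batteries so large that these finitely many vectors satisfy the corresponding constraints strictly at budget 1.

*The bound.* Let $\tau_j=1+\varepsilon_j$. The $j$th test vector is feasible at $\tau_j$ provided that $f_k(\boldsymbol y^j)\le2+\varepsilon_j/\varepsilon_k$ for all $k$. This holds by Eq. (12) when $k\ge j$, and by the choice of $M$ when $k<j$. Each group has weight at least $1/(2L)$. The arithmetic–harmonic mean inequality within each group then shows that every schedule satisfies

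$$r\ge\frac1{2L}\sum_{i:\,j_i=0}\frac{H_i(j)}{X_i(\tau_j)}\qquad\text{for all }j. \tag{14}$$

Suppose $j_i=0$, and let $k$ be obtained from $j$ by changing this digit to 1. Then $H_i(k)=H_i(j)$, and monotonicity gives $X_i(\tau_j)\le X_i(\tau_k)$. Eq. (13) gives $f_k(\boldsymbol X(\tau_k))\le3$. Hence

$$\sum_{(j,i):\,j_i=0}\frac{X_i(\tau_j)}{H_i(j)}\le\sum_{k\ne0}f_k(\boldsymbol X(\tau_k))\le3\cdot2^L.$$

The left side has $L2^{L-1}$ terms, so their reciprocals sum to at least $L^22^L/12$. Averaging Eq. (14) over the $2^L$ values of $j$ gives $r\ge L/24$. □

The network in part (b) needs widely varying link lengths and lifetime targets near the maximum $1/\tau_{\min}$. The second feature is unavoidable. Apply Theorem 1 to $C'$ and $E$ at budget $\tau-\tau_{\min}$, and add $\underline{\boldsymbol m}$ to the resulting rates. Every feasible excess vector lies in $C'\cap\tau E$. By Eq. (11), the ratio of this monotone schedule at $\tau$ is therefore at most $1+r^*\tau/(\tau-\tau_{\min})$.

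## 7. Conclusions

We have studied utility-lifetime tradeoffs in which no rate rises when a longer lifetime is requested, for fixed routes and weighted logarithmic utilities. Without minimum rates, the best proportional fairness guarantee is exactly $\mathrm e/(\mathrm e-1)$, and trees with one bottleneck link approach the worst case. With minimum rates and the exact lifetime, the best guarantee is $\Theta(\log S)$.

Two questions remain for future work. The first is the exact worst-case utility loss without minimum rates, which we have only placed between $\mathrm e^{1-\mathrm e}$ and $\ln(\mathrm e/(\mathrm e-1))$. The second is whether consistent priorities can be computed by exchanging prices along routes, in the manner of DAULT.
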